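# Variational versus Low-Order Feature Selection When the Naive Bayes Bound Is Tight

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao, Ver Steeg and Galstyan proposed selecting features by greedily maximizing a variational lower bound on mutual information, in place of criteria built from low-order marginals. We determine how much this gains on *tight* distributions. These are finite distributions, with positive single-feature likelihoods, on which the Naive Bayes bound is exact for every subset of features. They can be far from conditionally independent. We prove that tightness alone makes mutual information submodular, so the variational algorithm obtains a $1-1/e$ fraction of the information in the best $T$ features. Improving this constant is NP-hard. We then consider all methods that see only the population marginals of $r$ features and the label. For a fixed class prior, their best worst-case ratio on tight distributions is $\Theta(\min\{1,r^2/T\})$, and it tends to one as $r/\sqrt T\to\infty$. For unrestricted labels and $r\le T$, it is exactly $r/T$. Matching the variational guarantee therefore takes order $\Theta(\sqrt T)$ in the first case and $\Theta(T)$ in the second.

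## 1 Introduction

A natural goal in feature selection is to keep the $T$ features that carry the most information about a class label. Joint distributions of many features are hard to estimate, so standard filters work with small marginals. MIM, mRMR, JMI, CMIM and CIFE all examine at most two features and the label at a time [1].

Gao, Ver Steeg and Galstyan [2] took a different route. Their algorithm, variational information maximization (VMI), greedily increases a lower bound on the information in the whole selected set, at the same asymptotic cost as mRMR. They argued that the assumptions behind low-order criteria are unrealistic, and they proved that VMI eventually collects all the information when the data follow a tree.

These results leave the size of the advantage open. A criterion derived from false assumptions might still select well. Trees cannot separate the two approaches, because pairwise marginals determine a tree distribution. Parity defeats low-order criteria, but it also makes the Naive Bayes bound identically zero.

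We settle the question for tight distributions: those with finite alphabets and positive single-feature likelihoods on which the Naive Bayes bound is exact for every subset. This class includes, for example, Naive Bayes data with arbitrarily correlated patterns of values missing completely at random. The worst-case approximation ratios on this class are as follows.

| Method | Fixed class prior | Unrestricted labels |
|---|---|---|
| VMI | at least $1-1/e$ | at least $1-1/e$ |
| Best method of order $r\le T$ | $\Theta(\min\{1,r^2/T\})$ | exactly $r/T$ |
| Order needed to guarantee $1-1/e$ | $\Theta(\sqrt T)$ | $\lceil(1-1/e)T\rceil$ |

The constants in the middle column may depend on the prior. The limits on low-order methods hold even with exact marginals and unlimited computation. The ratio $1-1/e$ cannot be improved in polynomial time unless P = NP.

Two structural facts underlie the positive results. On a tight distribution, mutual information is submodular, and one minus any Hellinger transform is a coverage function. The main negative result hides an informative group of features among many uninformative groups without changing any marginal of order $r$.

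Sec. 2 fixes the setting. Sec. 3 describes the tight distributions and analyzes VMI on them. Sec. 4 gives the limits of low-order methods. The remaining proofs are in the supplementary material.

## 2 Background

### 2.1 Variational Forward Feature Selection

The features $\mathbf x=(x_1,\dots,x_D)$ and the label $y$ take finitely many values. There are at least two classes, and the prior $u(y)=p(y)$ is positive. Throughout, we assume that

$$W_i(x_i\mid y):=p(x_i\mid y)>0\quad\text{for all } i,\ x_i,\ y .$$

The joint distribution may have zeros. Logarithms are natural, and $S+i$ means $S\cup\{i\}$. For a budget $2\le T\le D$, write

$$I(S)=I(\mathbf x_S:y),\qquad \mathrm{OPT}=\max_{|S|\le T}I(S).$$

The Naive Bayes posterior and the associated variational bound [2, 3] are

$$q_S(y\mid\mathbf x)=\frac{u(y)\prod_{i\in S}W_i(x_i\mid y)}{\sum_{y'}u(y')\prod_{i\in S}W_i(x_i\mid y')},\qquad I_{LB}(S)=\mathbb E\ln\frac{q_S(y\mid \mathbf x)}{u(y)} .$$

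The expectation is under the true distribution. The gap in the bound is

$$\Delta(S)=I(S)-I_{LB}(S)=\mathbb E\,\mathrm{KL}\big(p(\cdot\mid\mathbf x_S)\,\|\,q_S(\cdot\mid\mathbf x)\big)\ge0. \tag{1}$$

**The Algorithms.** $\mathrm{VMI}_{naive}$ starts from $S=\emptyset$ and repeatedly adds a feature maximizing $I_{LB}(S+i)$, with ties broken arbitrarily. If no feature increases the bound, it retains the features already chosen and restarts on the others. It stops after $T$ selections, or when a fresh start finds no gain. Our analysis uses only the run before the first restart.

$\mathrm{VMI}_{pairwise}$ replaces the factor $W_i$ of each feature after the first by the geometric mean of $p(x_i\mid x_j,y)$ over the previously selected $j$. Outside Sec. C, all quantities are population values.

### 2.2 Low-Order Methods

A **method of order $r$** receives the tables $p(\mathbf x_A,y)$ for all $|A|\le r$ and outputs at most $T$ features. It may be randomized, and its running time is unrestricted.

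The criteria named in Sec. 1 have order at most two. So do the global methods QPFS and $\mathrm{SPEC}_{CMI}$ discussed in [2]. On a tree, a method of order two can reconstruct the whole distribution [4] and attain OPT. A separation must therefore use other distributions.

## 3 Variational Selection on Tight Distributions

### 3.1 When the Lower Bound Is Exact

Call $p$ **tight** if $\Delta(S)=0$ for every $S$. By Eq. 1 and Bayes' rule, this holds exactly when there are functions $h_S\ge0$, not depending on $y$, such that

$$p(\mathbf x_S\mid y)=h_S(\mathbf x_S)\prod_{i\in S}W_i(x_i\mid y). \tag{2}$$

Sum out one feature and divide by the remaining positive factors. This gives

$$\sum_{x_i}h_{S+i}(\mathbf x_{S+i})\,W_i(x_i\mid y)=h_S(\mathbf x_S)\qquad\text{for all } y \text{ and } i\notin S. \tag{3}$$

Theorem 3.1 of [2] asserts that exactness forces conditional independence. That direction does not hold, as Hilden [5] had observed for the Naive Bayes posterior. The next statement describes the whole class. Let $N_i$ be the space of functions $f$ with $\sum_{x_i}f(x_i)W_i(x_i\mid y)=0$ for all $y$.

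**Theorem 3.1 (All Tight Distributions).** *Fix $u,W_1,\dots,W_D$. The tight distributions with these tables are exactly $u(y)h(\mathbf x)\prod_iW_i(x_i\mid y)$, where*

$$h=1+\sum_{|A|\ge2}g_A\ge0,\qquad g_A\in\bigotimes_{i\in A}N_i .$$

*They form a polytope of dimension $\sum_{|A|\ge2}\prod_{i\in A}\dim N_i$.*

*Proof.* Suppose $p$ is tight and put $h=h_{[D]}$. By Eq. 3, $h$ lies in $\mathbb R1\oplus N_i$ as a function of each $x_i$. Hence $h=\sum_Ag_A$ uniquely, with $g_A\in\bigotimes_{i\in A}N_i$.

Summing against $W_i(\cdot\mid y)$ deletes exactly the terms with $i\in A$, so $h_S=\sum_{A\subseteq S}g_A$. Since $h_\emptyset=h_{\{i\}}=1$, we get $g_\emptyset=1$ and $g_{\{i\}}=0$. The same summation proves the converse. The dimension follows because $h=1$ satisfies the inequalities strictly. ∎

In particular, the class is larger than Naive Bayes as soon as two features have more values than there are classes.

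**Context Models.** Let $x_i=(b_i,z_i)$. The vector $\mathbf b$ is independent of $y$ and has any joint law. Given $(\mathbf b,y)$, the $z_i$ are independent with positive laws $K_i(z_i\mid b_i,y)$, on alphabets that may depend on $b_i$. Discard values of $b_i$ that never occur. Then Eq. 2 holds with $h_S=p(\mathbf b_S)/\prod_{i\in S}p(b_i)$, so the model is tight.

**Missing-Value Models.** Let $R\subseteq[D]$ be a random set independent of $y$, and let $0<\eta<1$. A feature outside $R$ takes the value $*$. Each feature in $R$ independently equals $y$ with probability $1-\eta$, and is a uniformly random class otherwise. This is a context model with $b_i=\mathbf 1[i\in R]$.

Let $J_\eta(k)$ be the information in $k$ such noisy copies of $y$. It is nondecreasing in $k$, and $I(S)=\mathbb E J_\eta(|R\cap S|)$. Therefore

$$J_\eta(1)\Pr(R\cap S\ne\emptyset)\le I(S)\le H(y)\Pr(R\cap S\neq\emptyset), \tag{4}$$

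where $J_\eta(1)\to H(y)$ as $\eta\to0$.

### 3.2 Guarantee for Forward Selection

Let $\kappa$ be the largest of the ratios $W_i(x_i\mid y)/W_i(x_i\mid y')$.

**Theorem 3.2 (Tightness Implies Diminishing Returns).** *If $p$ is tight, then $I$ is submodular, and both VMI algorithms return a set $F$ with $I(F)\ge(1-1/e)\,\mathrm{OPT}$. More generally, if $\Delta(S)\le\delta$ for all $|S|\le2T$, then $\mathrm{VMI}_{naive}$ satisfies*

$$I(F)\ge(1-1/e)\,\mathrm{OPT}-\delta-T\kappa\sqrt{2\delta}.$$

*Proof.* Fix $A\subseteq B$ and $i\notin B$. Define

$$Z_A(\mathbf x)=\sum_yq_A(y\mid\mathbf x)W_i(x_i\mid y),$$

and define $Z_B$ likewise. Then $q_{A+i}=q_AW_i/Z_A$. The gain $G(i\mid A)=I_{LB}(A+i)-I_{LB}(A)$ thus equals $\mathbb E\ln(W_i/Z_A)$, and

$$G(i\mid A)-G(i\mid B)=\mathbb E\ln\frac{Z_B}{Z_A}\ge1-\mathbb E\frac{Z_A}{Z_B}. \tag{5}$$

Consider $f(\mathbf x,y)=Z_A(\mathbf x)/W_i(x_i\mid y)$. It takes values in $(0,\kappa]$ and depends only on $(\mathbf x_{A+i},y)$. Its averages under the two variational posteriors are

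$$\sum_yq_{A+i}(y\mid\mathbf x)f(\mathbf x,y)=1,\qquad \sum_yq_{B+i}(y\mid\mathbf x)f(\mathbf x,y)=\frac{Z_A}{Z_B}.$$

For $C=A+i$ and for $C=B+i$, conditioning on $\mathbf x_C$ and applying Pinsker's and Jensen's inequalities gives

$$\Big|\mathbb Ef-\mathbb E\sum_yq_C(y\mid\mathbf x)f(\mathbf x,y)\Big|\le\kappa\sqrt{\Delta(C)/2}.$$

Together with Eq. 5, this yields

$$G(i\mid B)\le G(i\mid A)+\kappa\sqrt{\Delta(A+i)/2}+\kappa\sqrt{\Delta(B+i)/2}. \tag{6}$$

For tight $p$, Eq. 6 is the submodularity of $I=I_{LB}$.

We now follow the greedy analysis of [6]. Let $O$ be optimal and put $U=\mathrm{OPT}-\delta-T\kappa\sqrt{2\delta}$. We may assume $U>0$. Let $A$ be the current set before the first restart, with $|A|<T$, and let $G^*$ be the best available gain. We have $I_{LB}(A\cup O)\ge\mathrm{OPT}-\delta$. Adding the elements of $O\setminus A$ one at a time and using Eq. 6 gives

$$U-I_{LB}(A)\le T\max\{G^*,0\}.$$

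If the algorithm restarts here, then $I_{LB}(A)\ge U$. Otherwise the step reduces $U-I_{LB}(A)$ to at most $1-1/T$ times its previous value. In either case the first run ends at a set $A\subseteq F$ with $I_{LB}(A)\ge(1-1/e)U$. Finally, $I(F)\ge I(A)\ge I_{LB}(A)$.

For tight $p$, Eq. 2 gives $p(x_i\mid x_j,y)=h_{\{i,j\}}(x_i,x_j)W_i(x_i\mid y)$. The factors $h_{\{i,j\}}$ are almost surely positive and cancel from the posterior. So $\mathrm{VMI}_{pairwise}$ has the same objective as $\mathrm{VMI}_{naive}$. ∎

**Theorem 3.3 (The Constant Is Optimal).** *Consider missing-value models with a balanced binary label, specified by $\eta$ and a list of equally likely sets $R$. Unless P = NP, no polynomial-time algorithm attains ratio $1-1/e+\varepsilon$ on them, for any $\varepsilon>0$.*

*Proof.* Feige [7] proved that, unless P = NP, choosing $T$ of $D$ given sets to maximize their union cannot be approximated in polynomial time within any constant above $1-1/e$. Given such an instance, let $R$ index the sets containing a uniformly random ground element. Then $\Pr(R\cap S\neq\emptyset)$ is the covered fraction. By Eq. 4, the assumed algorithm approximates coverage within $(1-1/e+\varepsilon)J_\eta(1)/\ln2$. This exceeds $1-1/e$ for a small constant $\eta$. ∎

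**Trees and Samples.** Sec. B extends the $1-1/e$ guarantee to a class containing both the tight distributions and the finite, positive tree models of [2]. Sec. C bounds the number of samples that $\mathrm{VMI}_{naive}$ needs on a tight distribution.

## 4 Limits of Low-Order Methods

Let $\rho_u(r,T)$ be the supremum of the numbers $\rho$ for which some method of order $r$ satisfies $\mathbb E I(S)\ge\rho\,\mathrm{OPT}$ on every tight distribution with prior $u$. The number of features and their alphabets are arbitrary. Define $\rho(r,T)$ in the same way, with the label set and prior also arbitrary.

### 4.1 A Fixed Class Prior

**Theorem 4.1 (Square-Root Threshold).** *Let $\alpha=\min_yu(y)$. For all $r\ge1$ and $T\ge2$,*

$$\frac{\alpha^3}{12}\tanh^2\!\Big(\frac r{\sqrt T}\Big)\le\rho_u(r,T)\le\frac{4r^2}{T}.$$

*Moreover, for each $\varepsilon>0$ there is a constant $C(u,\varepsilon)$ such that $\rho_u(r,T)\ge1-\varepsilon$ whenever $r\ge C(u,\varepsilon)\sqrt T$.*

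We prove the upper bound here. The two achievability statements are proved in Sec. A, using methods that search exhaustively over subsets.

*Proof of the upper bound.*

**A Differentiation Formula.** Put $t_j=\sin^2(j\pi/2r)$ for $j=0,\dots,r$. Let $\ell_j$ be the Lagrange basis polynomials for these nodes, and let $c_j=\ell_j'(0)$. Then $P'(0)=\sum_jc_jP(t_j)$ for every polynomial $P$ of degree at most $r$. Explicitly,

$$c_0=-\sum_{k\ge1}\frac1{t_k},\qquad c_j=\frac1{t_j}\prod_{k\ge1,\,k\ne j}\frac{t_k}{t_k-t_j}\quad(j\ge1),$$

so $c_j$ has sign $(-1)^{j-1}$.

Let $\mathrm{Ch}_r$ be the Chebyshev polynomial of the first kind. The polynomial $\mathrm{Ch}_r(1-2t)$ equals $(-1)^j$ at $t_j$ and has derivative $-2r^2$ at zero. Applying the formula to it and to the monomials gives

$$\sum_j|c_j|=2r^2,\qquad\sum_jc_jt_j^a=\mathbf 1[a=1]\quad(1\le a\le r). \tag{7}$$

**The Instances.** Split $D=KT$ features into groups $\Gamma_1,\dots,\Gamma_K$ of size $T$, and put $Z=T+4r^2$. For each $g$, let $p_g$ be the missing-value model with prior $u$ in which $R$ is drawn as follows.

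- With probability $T/Z$, the set $R$ is a uniformly random singleton in $\Gamma_g$.
- For each $j$, with probability $2|c_j|/Z$, we use node $j$. Group $g$ is *active* if and only if $c_j<0$. Every other group is active independently with probability $1/2$. Each feature of an active group then enters $R$ independently with probability $t_j$.

These probabilities sum to one by Eq. 7.

**The Marginals Agree.** Let $A$ have size $a\in\{1,\dots,r\}$ and meet exactly $n$ groups. If $A$ misses $\Gamma_g$, then

$$Z\Pr(A\subseteq R)=2^{1-n}\sum_j|c_j|t_j^a. \tag{8}$$

If $A$ meets $\Gamma_g$, use $2|c_j|\mathbf 1[c_j<0]=|c_j|-c_j$ to get

$$Z\Pr(A\subseteq R)=\mathbf 1[a=1]+2^{1-n}\sum_j(|c_j|-c_j)t_j^a .$$

Since $a=1$ forces $n=1$, Eq. 7 reduces this to Eq. 8 as well. By inclusion–exclusion, the law of $R\cap A$ does not depend on $g$. Hence all the $p_g$ have identical marginals of order $r$.

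**The Ratio.** The output $S$ of a method of order $r$ has the same law for every $g$. Some $g$ therefore has $\mathbb E|S\cap\Gamma_g|\le T/K$. For this $g$, Eq. 4 gives

$$\mathbb EI(S)\le H(y)\frac{4r^2+T/K}{T+4r^2},\qquad\mathrm{OPT}\ge I(\Gamma_g)\ge J_\eta(1)\frac T{T+4r^2}.$$

Let $K\to\infty$ and $\eta\to0$. ∎

**Example.** Take a balanced binary label, $r=2$ and $K=T$. There are $T^2$ ternary features. The nodes are $(0,\tfrac12,1)$ and the coefficients are $(-3,4,-1)$. Every pairwise method obtains at most $17/(T+16)$ bits in expectation on one of these $T$ instances.

VMI does much better on all of them. At each step some feature of $\Gamma_g$ is still available, and its gain is at least $J_\eta(1)/(T+16)$. So VMI collects at least $J_\eta(1)\,T/(T+16)$. For small $\eta$ and large $T$, it recovers almost the whole label, while the pairwise method recovers almost none of it.

### 4.2 Unrestricted Labels

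**Theorem 4.2 (Linear Threshold).** *For $T\ge2$ and $1\le r\le T$, we have $\rho(r,T)=r/T$.*

*Proof.* A method of order $r$ can find the most informative set of at most $r$ features. Write OPT as a sum of at most $T$ successive gains along an optimal set. By Theorem 3.2, the features with the $r$ largest gains have information at least the sum of those gains. So $\rho(r,T)\ge r/T$.

For the converse, take a finite field $\mathbb F$ with distinct elements $a_1,\dots,a_D$, and let $y$ be uniform on $\mathbb F^T$. Fix a set $O$ of $T$ features. Draw $v_0,\dots,v_{r-1}$ and the contexts $b_i$ for $i\in O$ uniformly from $\mathbb F^T$, independently of each other and of $y$. Put

$$b_i=\sum_{k=0}^{r-1}a_i^kv_k\qquad(i\notin O).$$

Independently for each $i$, let $z_i=b_i\cdot y$ with probability $1-\eta$, and let $z_i$ be uniform on $\mathbb F$ otherwise. The features $x_i=(b_i,z_i)$ form a context model, which is tight.

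Vandermonde matrices are invertible, so any $r$ contexts are independent and uniform. The marginals of order $r$ therefore do not depend on $O$. Averaging over $O$, any method of order $r$ has $\mathbb E|S\cap O|\le T^2/D$ for some $O$. For each fixed $S$,

$$I(S)=I(\mathbf z_S:y\mid\mathbf b_S)\le\mathbb E\,\mathrm{rank}(\mathbf b_S)\ln|\mathbb F|\le(r+|S\cap O|)\ln|\mathbb F| .$$

As $\eta\to0$, $I(O)$ tends to $\mathbb E\,\mathrm{rank}(\mathbf b_O)\ln|\mathbb F|$. The $j$th vector of $\mathbf b_O$ lies in the span of its predecessors with probability at most $|\mathbb F|^{j-1-T}$. Consequently

$$\rho(r,T)\le\frac{r+T^2/D}{T-1/(|\mathbb F|-1)} .$$

Let $D\to\infty$. ∎

## 5 Related Work

The variational bound is due to Barber and Agakov [3], and its use for forward selection to Gao, Ver Steeg and Galstyan [2]. Brown et al. [1] derived the common low-order criteria from independence assumptions. Vinh et al. [8] investigated whether higher-order terms improve them. Theorems 4.1 and 4.2 quantify, on tight distributions, what any use of such terms can guarantee.

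Hilden [5] showed that the Naive Bayes posterior can be correct for dependent features, and we claim no novelty for that observation. Krause and Guestrin [9] proved that information is submodular under conditional independence, and proved $1-1/e$ hardness for general graphical models. Theorem 3.2 replaces independence by the weaker requirement that the posteriors be correct.

The closest lower bound is that of Downie, Gharesifard and Smith [10]. They showed that the values of a general submodular function on sets of size at most $r$ cannot guarantee a ratio above $r/T$. The instance in Theorem 4.2 realizes their hard function, in the limit, as a mutual information. It uses the standard polynomial construction of limited independence [11] to make entire marginal tables agree. Theorem 4.1 shows that $r/T$ is not the right rate for a fixed prior.

The scale $\sqrt T$ and the Chebyshev estimator in Lemma A.1 come from Linial and Nisan's approximate inclusion–exclusion [12]. Their lower bound concerns estimating one union from two indistinguishable set systems. A selection method can split its budget between two candidates, so Sec. 4.1 needs many indistinguishable groups with jointly small coverage outside the hidden one. That construction and their estimator also place the best ratio for maximum coverage from $r$-wise intersections between $\tanh^2(r/\sqrt T)$ and $4r^2/T$.

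Eq. 7 is the interpolation form of Markov's inequality for polynomials. Lemma A.3 is a weighted version of the classical fact that Hellinger transforms determine a finite statistical experiment [13].

## 6 Conclusion

On tight distributions, VMI attains the best constant available in polynomial time unless P = NP. Pairwise methods can lose a factor proportional to the number of selected features. Closing this gap takes marginals of order $\Theta(\sqrt T)$ for a fixed prior and $\Theta(T)$ for unrestricted labels.

The instance behind the linear threshold has at least exponentially many classes in $T$. We have not determined the threshold for intermediate numbers of classes, or the best dependence on $\alpha$ in Theorem 4.1.

# Supplementary Material

## A Achievability for a Fixed Class Prior

Let $\mathcal P$ be the simplex of probability vectors on the classes. For $s\in\mathcal P$ and a nonnegative vector $m$, write $m^s=\prod_{y:s_y>0}m_y^{s_y}$. Division of vectors is coordinatewise, and $\|\cdot\|$ is the Euclidean norm.

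For a set $S$, let $M=p(\cdot\mid\mathbf x_S)$ be the random posterior. Define

$$V(S)=\mathbb E\|M-u\|^2,\qquad C_s(S)=1-\mathbb E(M/u)^s=1-\sum_{\mathbf x_S}\prod_{y:s_y>0}p(\mathbf x_S\mid y)^{s_y}.$$

The last sum is the Hellinger transform at $s$. We first estimate each $C_s$ from small marginals, and then express $I$ through these functions.

**Lemma A.1 (Hellinger Transforms Give Coverage Functions).** *Let $p$ be tight and $s\in\mathcal P$. There is a random set $R$ with $C_s(S)=\Pr(R\cap S\ne\emptyset)$ for all $S$. Moreover, the marginals of order $r$ determine numbers $\widehat C_s(S)$ such that*

$$|\widehat C_s(S)-C_s(S)|\le\theta\,C_s(S)\quad\text{for all }|S|\le T,\qquad\text{where }\theta=\frac1{\cosh(2r/\sqrt T)}.$$

*Proof.* Form the weighted arithmetic and geometric means

$$\overline W_i(x_i)=\sum_ys_yW_i(x_i\mid y),\qquad\widetilde W_i(x_i)=\prod_yW_i(x_i\mid y)^{s_y}\le\overline W_i(x_i).$$

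Averaging Eq. 3 over $y$ shows that it also holds with $\overline W_i$ in place of $W_i(\cdot\mid y)$. Hence $\nu=h_{[D]}\prod_i\overline W_i$ is a probability distribution, and its marginal on $S$ is $h_S\prod_{i\in S}\overline W_i$.

Draw $\mathbf x\sim\nu$. Given $\mathbf x$, put each $i$ in $R$ independently with probability $1-\widetilde W_i(x_i)/\overline W_i(x_i)$. By Eq. 2 and $\sum_ys_y=1$,

$$\Pr(R\cap S=\emptyset)=\sum_{\mathbf x_S}h_S\prod_{i\in S}\widetilde W_i=1-C_s(S).$$

Following [12], take

$$P(k)=1-\mathrm{Ch}_r\Big(\frac{T+1-2k}{T-1}\Big)\Big/\mathrm{Ch}_r\Big(\frac{T+1}{T-1}\Big).$$

The denominator equals $\cosh\big(2r\operatorname{artanh}(1/\sqrt T)\big)\ge1/\theta$. So $P(0)=0$, and $|P(k)-1|\le\theta$ for $1\le k\le T$. Thus $\widehat C_s(S)=\mathbb EP(|R\cap S|)$ has the stated accuracy.

Write $P(k)=\sum_{j=1}^r\beta_j\binom kj$. Then

$$\widehat C_s(S)=\sum_{A\subseteq S,\ 1\le|A|\le r}\beta_{|A|}\Pr(A\subseteq R),\qquad \Pr(A\subseteq R)=\sum_{B\subseteq A}(-1)^{|B|}\big(1-C_s(B)\big).$$

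These expressions involve only marginals of order $r$. ∎

**Lemma A.2 (Comparison).** *For every $S$ and every $s\in\mathcal P$,*

$$V(S)\le I(S)\le V(S)/\alpha,\qquad C_s(S)\le4V(S)/\alpha^2,\qquad C_u(S)\ge V(S)/3 .$$

*Proof.* For $m\in\mathcal P$ we have $\|m-u\|^2\le2\,\mathrm{TV}(m,u)^2$. By Pinsker's inequality, both $\mathrm{KL}(m\|u)$ and $\mathrm{KL}(u\|m)$ are at least $\|m-u\|^2$. Also $\mathrm{KL}(m\|u)\le\chi^2(m\|u)\le\|m-u\|^2/\alpha$. Since $I(S)=\mathbb E\,\mathrm{KL}(M\|u)$, the first claim follows.

Put $\lambda=m/u$ and $d=\max_y|\lambda_y-1|\le\|m-u\|/\alpha$. We show that $\sum_ys_y\lambda_y-\lambda^s\le4d^2$. If $d\ge1/2$, both means lie in $[1-d,1+d]$, and $2d\le4d^2$. If $d<1/2$, then $\ln\lambda_y\ge\lambda_y-1-d^2$, so

$$\lambda^s\ge1+\sum_ys_y\ln\lambda_y\ge\sum_ys_y\lambda_y-d^2.$$

The second claim follows by averaging, because $\mathbb EM=u$.

Finally, $1-(m/u)^u=1-e^{-\mathrm{KL}(u\|m)}\ge1-e^{-\|m-u\|^2}$. Now use $\|m-u\|^2\le2$ and $1-e^{-t}\ge t/3$ on $[0,2]$. ∎

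**Lemma A.3 (Approximating Information).** *For each $\varepsilon>0$ there are finitely many $s_k\in\mathcal P$ and real numbers $w_k$, depending only on $u$ and $\varepsilon$, such that*

$$\Big|\mathrm{KL}(m\|u)-\sum_kw_k(m/u)^{s_k}\Big|\le\varepsilon\|m-u\|^2\qquad\text{for all }m\in\mathcal P .$$

*Proof.* Fix affine coordinates on $\mathcal P$, and a closed ball $\mathcal B$ around $u$ in its relative interior. Let $\mathcal E$ be the space of continuous functions on $\mathcal P$ that are smooth in the relative interior. Give it the norm

$$\|f\|_*=\sup_{\mathcal P}|f|+\sum_{1\le|\beta|\le2}\sup_{\mathcal B}|\partial^\beta f| .$$

**Density.** We claim that the functions $m^s$, $s\in\mathcal P$, span a dense subspace of $\mathcal E$. By the Hahn–Banach theorem, it suffices to show that a continuous functional $\Lambda$ annihilating them is zero. By the Hahn–Banach and Riesz theorems,

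$$\Lambda f=\int_{\mathcal P}f\,d\mu+\sum_\beta\int_{\mathcal B}\partial^\beta f\,d\mu_\beta$$

for some finite signed measures $\mu$ and $\mu_\beta$.

For a nonempty set $F$ of classes, let $\mathcal P_F$ consist of the vectors with support exactly $F$. Write $\Lambda=\sum_F\Lambda_F$, where $\Lambda_F$ integrates against $\mu$ over $\mathcal P_F$. The derivative terms are included in the piece for the full set of classes. We prove $\Lambda_F=0$ by downward induction on $|F|$.

For $s\in\mathcal P_F$, the function $m^s$ vanishes on $\mathcal P_{F'}$ unless $F'\supseteq F$. By induction, $\Lambda_F(m^s)=0$ for all such $s$. This settles the case $|F|=1$.

Otherwise fix $s\in\mathcal P_F$ and $y_0\in F$. The coordinates $z_y=\ln(m_y/m_{y_0})$, for $y\in F\setminus\{y_0\}$, identify $\mathcal P_F$ smoothly with $\mathbb R^{|F|-1}$. For small real $\zeta$, we have $m^se^{\zeta\cdot z}=m^{s'}$ for some $s'\in\mathcal P_F$. Thus $|m^se^{\zeta\cdot z}|\le1$ for complex $\zeta$ with small real part. The function

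$$\zeta\mapsto\Lambda_F(m^se^{\zeta\cdot z})$$

is therefore holomorphic on this tube and zero at its real points. So it is also zero for imaginary $\zeta$.

Those values form the Fourier transform of $m^s\Lambda_F$, which is a finite measure plus a compactly supported distribution. By Fourier uniqueness, $\Lambda_F$ annihilates every smooth function with compact support in $\mathcal P_F$. For a proper face, $\Lambda_F$ is a measure and hence is zero. For the full face, take smooth compactly supported cutoffs $0\le\chi_n\le1$ that equal one near $\mathcal B$ and tend to one pointwise. Dominated convergence gives $\Lambda_Ff=\lim_n\Lambda_F(\chi_nf)=0$. This proves density.

**The Weighted Error.** The function $\mathrm{KL}(\cdot\|u)$ belongs to $\mathcal E$. Choose $g$ in the span with $\|\mathrm{KL}(\cdot\|u)-g\|_*\le\delta$. The span contains every affine function, because it contains each coordinate $m_y$. We may therefore add to $g$ the first-order Taylor polynomial of the remainder at $u$.

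The new remainder has norm $O_u(\delta)$, and its value and gradient vanish at $u$. Taylor's theorem inside $\mathcal B$, and the uniform bound outside $\mathcal B$, bound it by $O_u(\delta)\|m-u\|^2$. Take $\delta$ small, and note that $m^s$ is a constant multiple of $(m/u)^s$. ∎

*Proof of achievability in Theorem 4.1.* Let $O$ be optimal, and let $S$ maximize $\widehat C_u$ over sets of size at most $T$. By Lemma A.1,

$$C_u(S)\ge\frac{1-\theta}{1+\theta}\,C_u(O)=\tanh^2(r/\sqrt T)\,C_u(O).$$

Lemma A.2 gives $I(S)\ge\alpha^2C_u(S)/4$ and $C_u(O)\ge\alpha\,\mathrm{OPT}/3$. This proves the explicit bound.

For the last statement, assume $\varepsilon<1$ and apply Lemma A.3 with accuracy $\varepsilon/4$. Setting $m=u$ shows that $\sum_kw_k=0$. Setting $m=M$ and averaging then gives

$$\Big|I(S)+\sum_kw_kC_{s_k}(S)\Big|\le\frac\varepsilon4V(S)\le\frac\varepsilon4I(S).$$

Define $\widehat I=-\sum_kw_k\widehat C_{s_k}$, which depends only on marginals of order $r$. By Lemmas A.1 and A.2, every $S$ with $|S|\le T$ satisfies

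$$|\widehat I(S)-I(S)|\le\Big(\frac\varepsilon4+\frac{4\theta}{\alpha^2}\sum_k|w_k|\Big)I(S).$$

The factor in parentheses is at most $\varepsilon/2$ once $r/\sqrt T$ exceeds a constant depending on $u$ and $\varepsilon$. A maximizer of $\widehat I$ then has ratio at least $(1-\varepsilon/2)/(1+\varepsilon/2)\ge1-\varepsilon$. ∎

## B Models with a Tight First Layer

**Theorem B.1 (Tight First Layer).** *Suppose the features are partitioned into blocks, each with one designated head, and the heads together with $y$ have a tight distribution. Suppose also that, given the heads and $y$, the remainders of the blocks are independent, each with a law depending only on its own head. Then $\mathrm{VMI}_{naive}$ returns a set $F$ with $I(F)\ge(1-1/e)\,\mathrm{OPT}$.*

For a tree rooted at $y$, the heads are the children of $y$ and the blocks are their subtrees.

*Proof.* Let $S^*$ be the set of heads of the blocks meeting $S$. Then $y\to\mathbf x_{S^*}\to\mathbf x_S$ is a Markov chain. Hence OPT is attained on heads, and

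$$I(S^*)-I_{LB}(S)=\mathbb E\,\mathrm{KL}(q_{S^*}\|q_S)\ge0. \tag{9}$$

We show by induction that, before the first restart, $q_S=q_{S^*}$ almost surely and $S^*$ follows a greedy run on the heads. Both statements hold for $S=\emptyset$.

If $S^*$ contains every head, then $I_{LB}(S)=I(S^*)\ge\mathrm{OPT}$ and we are done. Otherwise, each head $j\notin S^*$ has score $I_{LB}(S+j)=I(S^*+j)$. By Eq. 9, any candidate whose head is $j$ has score at most $I(S^*+j)$. So the best score is $\max_{j\notin S^*}I(S^*+j)$.

A candidate $i$ selected with positive gain thus has a new head $j$ attaining this maximum. Equality then holds in Eq. 9 for $S+i$, which gives $q_{S+i}=q_{S^*+j}$ almost surely. This completes the induction.

The first run therefore has the same gains as a first run on the heads alone. The proof of Theorem 3.2 applies to that run, and $I(F)\ge I_{LB}(S)=I(S^*)$. ∎

## C Estimating the Bound from Data

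**Theorem C.1 (Finite Samples).** *Let $p$ be tight, with $p(x_i,y)\ge a$ for all $i,x_i,y$. Let $0<\varepsilon,\beta<1$. Run $\mathrm{VMI}_{naive}$ with plug-in tables and sample averages. Then*

$$N=O\Big(\frac{T^5}{a\varepsilon^2}\ln\frac D{a\beta}\Big)$$

*independent samples suffice to obtain $I(F)\ge(1-1/e)\,\mathrm{OPT}-\varepsilon$ with probability at least $1-\beta$.*

*Proof.* Put $\xi=\varepsilon/(2T)$ and $\gamma=\xi/(10T)$. There are at most $D/a$ cells $p(x_i,y)$. By the Chernoff bound, with probability at least $1-\beta/2$ all of them are estimated within a factor $e^{\pm\gamma}$. For $|S|\le T$, the plug-in value of $\ln(q_S/u)$ is then within $(4T+1)\gamma\le\xi/2$ of the true value at every point.

Also $|\ln(q_S/u)|\le T\ln(1/a)$ and $\ln^2(1/a)\le1/a$. Apply Hoeffding's inequality and a union bound over at most $(D+1)^T$ sets. With probability at least $1-\beta/2$, the sample mean of each $\ln(q_S/u)$ is within $\xi/2$ of $I_{LB}(S)=I(S)$.

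On both events, every score is accurate to within $\xi$. Each step then gains at least the best true gain minus $2\xi$, and a restart occurs only if the best true gain is at most $2\xi$. The recurrence in the proof of Theorem 3.2 therefore holds with $U=\mathrm{OPT}-2T\xi=\mathrm{OPT}-\varepsilon$. ∎
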